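\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bR{\mathbf{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}
\def\Opt{\mathrm{Opt}}
\def\dist{\mathop{\mathrm{dist}}}
\def\Tr{\mathop{\mathrm{Tr}}}
\def\la{\langle}
\def\ra{\rangle}

\title{Convex Minimization with Hidden Linking Variables and Constraints:\\ The Oracle Complexity of $k$ Stiff Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposition methods exploit a few linking variables and constraints, once these have been identified. We ask what can be done with only a first order oracle for a convex function on $\bR^d$ which, at every point, has curvature at most $L$ in all but $k$ unknown directions. In those directions the function may be nonsmooth. Let $\kappa=LR^2/\eps$, where $R$ bounds the norm of a minimizer and $\eps$ is the accuracy. Up to logarithmic factors, and for $k\geq1$, we minimize such a function with $k+\sqrt\kappa$ oracle calls if the $k$ directions are fixed, with $k+\sqrt{k\kappa}$ calls if they come from $k$ linking variables and nonlinear linking constraints, and with $k+k\sqrt\kappa$ calls if they vary arbitrarily with the point. The bounds do not depend on $d$, and a local Lipschitz constant enters only through the logarithms. In high dimension all three are optimal up to logarithmic factors. For the first this is classical, and for the other two we prove lower bounds which hold for randomized methods as well. The third bound covers every twice differentiable convex function whose $(k+1)$-st largest Hessian eigenvalue is everywhere at most $L$.
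\end{abstract}

\section{Introduction}\label{intro}
Consider a large scale convex problem of the form
\begin{equation}\label{prob}
\Opt=\min_{x=[x_1;x_2]\in\bR^d}f(x),\qquad
f(x)=\max_{y\in Y}\Big\{f_0(x_1,x_2)+\sum_{i=1}^m y_if_i(x_1,x_2)-\psi(y)\Big\}.
\end{equation}
Here $x_2\in\bR^n$ collects the \emph{linking variables}, and $y$ prices $m$ \emph{linking constraints}. For fixed $x_2$ and $y$, the function in braces has an $L$-Lipschitz gradient in $x_1$. The number $k=n+m$ is small compared with $d$.

Cox \cite{Cox} treats both kinds of links at once. He applies a black box method to the induced saddle point problem in $(x_2,y)$, and recovers $x_1$ from an accuracy certificate \cite{NOR}. For this one must know which variables and constraints are the links, and be able to solve the problem left after they are fixed. We assume neither. Our assumptions, made precise in Section \ref{assump}, are these.
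\begin{itemize}
\item[(1)] The function $f$ is accessible only through its values and subgradients.
\item[(2)] At every point, $f$ has curvature at most $L$ along some subspace of codimension at most $k$. The remaining directions, which we call \emph{stiff}, are unknown.
\end{itemize}
Problem (\ref{prob}) has property (2). Linking variables and linear linking constraints contribute stiff directions which are the same at all points. Nonlinear linking constraints contribute directions which turn as $x$ moves. Property (2) also holds for functions with no representation (\ref{prob}) in sight, such as any twice differentiable $f$ with $\lambda_{k+1}(\nabla^2f(x))\leq L$ for all $x$. (Eigenvalues are listed in decreasing order.)

The question we answer is: \emph{what do $k$ stiff directions cost when nobody points them out?} Let $f$ have a minimizer of norm at most $R$ and be $M$-Lipschitz on the ball of radius $4R$ about the origin, and put
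$$
\kappa=LR^2/\eps,\qquad \ell=\ln(2+MR/\eps).
$$
For $k\geq1$, and up to absolute constants, the number of oracle calls for accuracy $\eps$ is as follows.
\begin{center}
\begin{tabular}{lll}
Stiff directions & Sufficient & Necessary in high dimension\\ \hline
fixed & $k\ell^2+\sqrt\kappa$ & $k+\sqrt\kappa$ \ (classical)\\
those of (\ref{prob}) & $(k+\sqrt{k\kappa})\,\ell^2$ & $\sqrt{k\kappa}$, \ if $\kappa\geq400k$\\
varying arbitrarily & $(k+k\sqrt\kappa)\,\ell^2$ & $k\sqrt\kappa/\ln k$, \ if $k\geq4$, $\kappa\geq100$
\end{tabular}
\end{center}
The upper bounds are Theorems \ref{thfixed} and \ref{thmain}. The last two lower bounds are Theorem \ref{thlower}, whose hard instances have $\ell=O(\ln(k\kappa))$.

The last row is our main result. A pointwise bound on one Hessian eigenvalue gives an accelerated rate in terms of that eigenvalue, however fast the eigenvectors turn. The price of the turning is that $k$ multiplies $\sqrt\kappa$, whereas for quadratics it is added to it. We count oracle calls only, and the explicit auxiliary convex programs in our methods are assumed to be solved exactly.

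Section \ref{known} recalls two situations in which good methods are available. Section \ref{general} treats the general one.

\section{Two Familiar Cases}\label{known}

\subsection{Case A: The Links Are Given}
If the links have been identified, one can use Benders or Lagrangian decomposition, Van Roy's cross decomposition \cite{VanRoy}, or the scheme of \cite{Cox}. With a cutting plane method on the links and a fast gradient method on the rest, the cost is the product of the two complexities, about $k\sqrt\kappa$ gradients; see \cite{GAG,GSG} for such nested methods under strong convexity. For saddle point problems with a given low dimensional block, Fomin and Gasnikov \cite{FG} show that the inner problems need not be solved accurately. All these methods query the problem at chosen values of the linking variables or prices. Assumption (1) does not allow this.

\subsection{Case B: The Objective Is Quadratic}
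If $f$ is quadratic, the stiff directions need not be given. The conjugate gradient method spends one step on each outlying eigenvalue \cite{AL}, and so needs $O(1+k+\sqrt\kappa)$ steps with $L=\lambda_{k+1}(\nabla^2f)$. Liu, Zhao, Xu, Yue and Fang \cite{Liu} give an adaptive gradient method with a bound of this type, together with lower bounds. They extend it to nonquadratic functions with a Lipschitz continuous Hessian, and the resulting bounds grow polynomially with that Lipschitz constant. This excludes nonsmooth functions such as (\ref{prob}).

\section{General Case}\label{general}
Nonsmooth functions which are smooth along a subspace depending on the point are the subject of $\mathcal{UV}$-theory and partial smoothness \cite{LOS,Lewis}. First order methods which exploit such structure without being given it have been analyzed near a minimizer \cite{HL,DJ}, or in terms of the total number of smooth pieces \cite{ZS}. We know of no earlier global, dimension-free bound with only logarithmic dependence on $M$ under assumption (2) alone.

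\subsection{Assumptions and Approach}\label{assump}
Throughout, $f:\bR^d\to\bR$ is convex, norms are Euclidean, and $f$ has a minimizer $x_*$ with $\|x_*\|\leq R$. The function is $M$-Lipschitz on $\{\|x\|\leq4R\}$. An oracle call at $x$ returns $f(x)$ and some $f'(x)\in\partial f(x)$. An $\eps$-solution is a point with $f(x)\leq\Opt+\eps$. Constants in $O(\cdot)$ are absolute.

A function is \emph{$L$-smooth along} a subspace $U$ if its restriction to every translate of $U$ has an $L$-Lipschitz gradient. For convex $f$ this implies
\begin{equation}\label{smooth}
f(x+u)\leq f(x)+\la g,u\ra+\tfrac L2\|u\|^2\qquad(x\in\bR^d,\ g\in\partial f(x),\ u\in U).
\end{equation}

\paragraph{Assumptions.} For an integer $k\geq0$ and $L>0$ we consider three classes.
\begin{quote}
$\cA(k,L)$: $f$ is $L$-smooth along a subspace $U$ of codimension at most $k$.

$\cB(k,L)$: $f(x)=\max_{y\in Y}\Psi(x,y)$, where $\Psi(x,y)=f_0(x)+\sum_{i=1}^my_if_i(x)-\psi(y)$, the set $Y\subset\bR^m$ is convex and compact, and $\psi$ is convex and continuous. There is a subspace $U$ of codimension at most $k-m$ such that all $f_i$ are differentiable on the translates of $U$, and $\Psi(\cdot,y)$ is convex and $L$-smooth along $U$ for every $y\in Y$.

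$\cC(k,L)$: for every $x\in\bR^d$ there is a subspace $U_x$ of codimension at most $k$ such that
\begin{equation}\label{pointwise}
\limsup_{s\to0}\frac{f(x+su)+f(x-su)-2f(x)}{s^2}\leq L\|u\|^2\qquad(u\in U_x).
\end{equation}
\end{quote}
The subspaces and the representation of $f$ are unknown to the method. We have
$$
\cA(k,L)\subset\cB(k,L)\subset\cC(k,L).
$$
The first inclusion is the case $m=0$. For the second, write $\nabla_U$ for the gradient along $U$, and let $U_x$ consist of the $u\in U$ orthogonal to $\nabla_Uf_1(x),\dots,\nabla_Uf_m(x)$. For such $u$,
$$
\Psi(x+u,y)\leq\Psi(x,y)+\la\nabla_Uf_0(x),u\ra+\tfrac L2\|u\|^2,
$$
and maximizing over $y$ gives (\ref{pointwise}).

For example, take the block constraints of \cite{Cox}, and penalize the easy ones quadratically and the linking ones exactly:
$$
f(x)=c^Tx+\tfrac{\beta_1}2\big\|[A^{11}x_1+A^{12}x_2-b_1]_+\big\|^2+\beta_2\big\|[A^{21}x_1+A^{22}x_2-b_2]_+\big\|_1 .
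$$
This function is $\beta_1\|A^{11}\|^2$-smooth along $U=\{u:u_2=0,\ A^{21}u_1=0\}$. The maximum of $k+1$ convex $L$-smooth functions lies in $\cB(k,L)$. The maximum of any finite number of them lies in $\cC(k,L)$, provided at most $k+1$ attain the maximum at any one point.

\paragraph{Approach.} Our methods share one cutting plane routine, whose running length is governed by the approximate dimension of its cuts (Section \ref{loc}). For $\cA$ we keep this dimension small by learning a metric (Section \ref{fixed}). For $\cB$ and $\cC$ there is no fixed subspace to learn. We show instead that each approximate subdifferential is close to an affine subspace of dimension $O(k)$ (Section \ref{shape}). This makes proximal steps cheap (Section \ref{main}).

\subsection{A Localizer Which Pays Only for the Directions It Sees}\label{loc}
The \emph{localizer} has a center $c$ and a scale $\sigma>0$. It keeps a polyhedron $P$, initially $\bR^d$. Among the ellipsoids $E(w,\Sigma)=\{w+\Sigma^{1/2}u:\|u\|\leq1\}\subset P$, $\Sigma\succ0$, it finds the one minimizing
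$$
\Phi(w,\Sigma)=\frac{\|w-c\|^2+\Tr\Sigma}{\sigma^2}-\ln\det\frac{\Sigma}{\sigma^2}-d,
$$
and proposes its center. On receiving a \emph{cut} $g_t$ at the proposed point $w_t$, it adds the inequality $\la g_t,x-w_t\ra\leq0$ to $P$. The minimization is a convex program in $(w,\Sigma^{1/2})$, and it has a unique solution whenever $P$ has an interior point.

This is the inscribed ellipsoid method \cite{TKE}, with volume replaced by the Gaussian relative entropy used in confidence-weighted learning \cite{CDP}. The proof below adapts Khachiyan's volume argument \cite{Kh}. Determinant bounds of this kind are familiar from the second order perceptron \cite{CCG}.

\begin{lemma}\label{lemloc}
Suppose that $T$ cuts have been received, and that $\la g_t,w_t-x^\circ\ra\geq m_t>0$ for some point $x^\circ$ and all $t\leq T$. Then the next proposal is well defined, and with $a_t=g_t/m_t$,
\begin{equation}\label{locbound}
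\frac T5\leq\frac{\|x^\circ-c\|^2}{\sigma^2}+\ln\det\Big(I+\sigma^2\sum_{t\leq T}a_ta_t^T\Big).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $c=0$ and $\sigma=1$. Let $\Sigma^{-1}=I+\sum_ta_ta_t^T$. Then $g_t^T\Sigma g_t\leq m_t^2$ and $\Tr\Sigma\leq d$. So $E(x^\circ,\Sigma)$ satisfies all the cuts, and its value of $\Phi$ is at most the right hand side of (\ref{locbound}). Initially $\min\Phi=0$. It remains to show that every cut raises $\min\Phi$ by at least $1/5$.

Let $E(w,\Sigma)$ and $E(w',\Sigma')$ be optimal before and after a cut $g$, with values $\Phi$ and $\Phi'$. Both lie in the old polyhedron $P$. Write $\Sigma=CC^T$ and $\Sigma'=C\Lambda^2C^T$, where $\Lambda$ is positive diagonal with smallest entry $\nu$. Put $\bar w=(w+w')/2$ and $b=(w'-w)/2$, and let $s(a)=\|C^Ta\|$, $s'(a)=\|\Lambda C^Ta\|$. By the Cauchy--Schwarz inequality, $a^TC\Lambda C^Ta\leq s(a)s'(a)$. We compare $\Phi$ with the values of two other ellipsoids in $P$.

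The first is $E(\bar w,\frac14C(I+\Lambda)^2C^T)$. It lies in $P$ because $\frac12\|(I+\Lambda)C^Ta\|\leq\frac12(s(a)+s'(a))$. Its quadratic and trace terms are at most the averages of those of the two optimal ellipsoids. Computing the determinant gives
$$
\Phi\leq\frac{\Phi+\Phi'}2-\ln\frac{(1+\nu)^2}{4\nu}.
$$

The second is $E(\bar w,C\Lambda C^T+bb^T)$. If $\la a,x-\bar w\ra\leq h$ is an inequality of $P$, then $s(a)\leq h+\la a,b\ra$ and $s'(a)\leq h-\la a,b\ra$. Hence $h\geq0$ and $a^TC\Lambda C^Ta+\la a,b\ra^2\leq h^2$, so this ellipsoid lies in $P$. We have $\|\bar w\|^2+\|b\|^2=\frac12(\|w\|^2+\|w'\|^2)$ and $\Lambda\preceq\frac12(I+\Lambda^2)$. Therefore
$$
\Phi\leq\frac{\Phi+\Phi'}2-\ln\big(1+b^T(C\Lambda C^T)^{-1}b\big).
$$
The new cut gives $2\la g,b\ra+s'(g)\leq0$, whence
$$
b^T(C\Lambda C^T)^{-1}b\geq\frac{\la g,b\ra^2}{g^TC\Lambda C^Tg}\geq\frac{s'(g)}{4s(g)}\geq\frac\nu4 .
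$$

Use the first comparison if $\nu\leq\frac12$ and the second otherwise. In both cases $\Phi'-\Phi\geq2\ln\frac98>\frac15$.
\end{proof}

\begin{lemma}\label{lemdet}
Let $V$ be a subspace of dimension at most $j$, where $j\geq1$, and let $\|b_t\|^2\leq B$ for $t\leq T$. Then
$$
\ln\det\Big(I+\sum_{t\leq T}b_tb_t^T\Big)\leq j\ln(1+20B)+\frac T{20}+\sum_{t\leq T}\dist(b_t,V)^2 .
$$
\end{lemma}
\begin{proof}
By Fischer's inequality, the determinant is at most the product of the determinants of the diagonal blocks for $V$ and $V^\perp$. The logarithm of the second is at most $\sum_t\dist(b_t,V)^2$. By the arithmetic-geometric mean inequality, the logarithm of the first is at most
$$
j\ln\Big(1+\frac{TB}j\Big)\leq j\ln(1+20B)+j\ln\Big(1+\frac T{20j}\Big)\leq j\ln(1+20B)+\frac T{20}.\qedhere
$$
\end{proof}

\subsection{Fixed Stiff Directions}\label{fixed}
We place the localizer inside a fast gradient scheme. The idea that a descent step deepens a cut, and that this yields acceleration, appears in geometric descent \cite{BLS}; see \cite{Log,All} for recent related localization methods. Here the descent step has to avoid the unknown stiff directions. It is taken in a metric $W$, learned by rank-one secant updates.

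\paragraph{Construction.} A \emph{trial} receives $\tau\in(0,1]$, $\Delta>0$ and a point $\bar x$ with $\|\bar x\|\leq3R$ and $f(\bar x)-\Opt\leq\Delta$. It sets
$$
\lambda=\frac\Delta{\tau^2R^2},\qquad\rho^2=\frac{\tau\Delta}4,\qquad\sigma^2=\frac{\tau R^2}{40},\qquad W=\lambda I,
$$
starts a localizer with center $0$ and scale $\sigma$, and repeats the following iteration.
\begin{enumerate}
\item If the affine minorants $h_t$ of $f$ recorded in step 4(c) satisfy $\min_{\|x\|\leq R}\max_th_t(x)\geq f(\bar x)-\Delta/2$, stop with \emph{success}. (An empty maximum is $-\infty$.) Otherwise, if $\ln\det(W/\lambda)>1/\tau$, stop with \emph{failure}.
\item Let $w$ be the localizer's proposal. If $\|w\|>2R$, give it the cut $w/\|w\|$ and end the iteration.
\item Call the oracle at $z=(1-\tau)\bar x+\tau w$ and put $g=f'(z)$. If $g=0$, then $z$ is optimal and the whole method ends. Otherwise put $q=(g^TW^{-1}g)^{1/2}$ and $s=-\rho W^{-1}g/q$. Call the oracle at $z+s$ and put $v=f'(z+s)-g$.
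\item Perform the first of the following which applies.
\begin{itemize}
\item[(a)] If $\la v,s\ra\geq\rho^2$, add $vv^T/\la v,s\ra$ to $W$.
\item[(b)] If $f(z+s)\leq f(\bar x)-\rho^2$, replace $\bar x$ by $z+s$.
\item[(c)] Give the localizer the cut $g$, and record the minorant $f(z)+\la g,\cdot-z\ra$.
\end{itemize}
\end{enumerate}
Success certifies that $f(\bar x)-\Opt\leq\Delta/2$. Since $s^TWs=\rho^2$, we have $\|s\|\leq\rho/\sqrt\lambda\leq\tau R$. So $\bar x$ and all query points stay in the ball of radius $3R$.

\begin{lemma}\label{lemtrial}
Every trial is well defined and makes $O(1/\tau)$ oracle calls. If $f\in\cA(k,L)$, $\Delta\geq\eps$ and
\begin{equation}\label{taucond}
1/\tau\geq\max\Big\{R\sqrt{2L/\Delta},\ 5(k+1)\ln\big(1+320(MR/\eps)^2\big)\Big\},
\end{equation}
then the trial does not fail.
\end{lemma}
\begin{proof}
Consider any moment at which step 1 does not stop the trial. Each update (a) multiplies $\det W$ by
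$$
1+\frac{v^TW^{-1}v}{\la v,s\ra}\geq1+\frac{\la v,s\ra}{s^TWs}\geq2 .
$$
So there have been at most $1/(\tau\ln2)$ of them. There have been at most $\Delta/\rho^2=4/\tau$ updates (b).

To count the cuts, take $x^\circ$ with $\|x^\circ\|\leq R$ at which all recorded minorants are below $f(\bar x)-\Delta/2$. As $f(\bar x)$ never increases, this remains true with any earlier value of $\bar x$. At an iteration of type (c),
$$
f(\bar x)-\rho^2<f(z+s)\leq f(z)+\la g+v,s\ra<f(z)-\rho q+\rho^2 .
$$
Since $w-z=\frac{1-\tau}\tau(z-\bar x)$ and $2\rho^2/\tau=\Delta/2$, it follows that
$$
\la g,w-x^\circ\ra=\la g,z-x^\circ\ra+\frac{1-\tau}\tau\la g,z-\bar x\ra
\geq\frac\Delta2+\frac{f(z)-f(\bar x)}\tau\geq\frac{\rho q}\tau .
$$
Thus Lemma \ref{lemloc} applies, with $m_t=\rho q/\tau$ for these cuts and $m_t=R$ for the cuts of step 2. In particular the next proposal exists. The matrix $W$ only grows, so for its current value both kinds of cuts satisfy $\lambda\sigma^2a_t^TW^{-1}a_t\leq1/10$. Using $I\preceq W/\lambda$, we get
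$$
\ln\det\Big(I+\sigma^2\sum_ta_ta_t^T\Big)\leq\ln\det\frac W\lambda+\lambda\sigma^2\sum_ta_t^TW^{-1}a_t\leq\frac1\tau+\frac T{10}.
$$
Now (\ref{locbound}) gives $T\leq410/\tau$. This proves the first claim.

Let $f$ be $L$-smooth along $U$, and let $\Pi$ be the orthogonal projector onto $U$. Take $g\in\partial f(x)$ and $g'\in\partial f(x')$. Bound $f$ at the point $x'-\Pi(g'-g)/L$ from above by (\ref{smooth}), and from below by its linearization at $x$. This gives $f(x')\geq f(x)+\la g,x'-x\ra+\|\Pi(g'-g)\|^2/(2L)$. Adding the symmetric inequality shows that $\|\Pi v\|^2\leq L\la v,s\ra$ at every iteration.

After $N$ updates (a) we have $W/\lambda=I+\sum_{t\leq N}b_tb_t^T$, where each $b_t$ has the form $v/\sqrt{\lambda\la v,s\ra}$. Condition (\ref{taucond}) gives $\lambda\geq2L$. Hence
$$
\dist(b_t,U^\perp)^2\leq\tfrac12,\qquad\|b_t\|^2\leq\frac{4M^2}{\lambda\rho^2}\leq B:=16(MR/\eps)^2 .
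$$
By Lemma \ref{lemdet},
$$
N\ln2\leq\ln\det(W/\lambda)\leq(k+1)\ln(1+20B)+0.55N .
$$
So $N\leq7(k+1)\ln(1+20B)$, and then $\ln\det(W/\lambda)\leq5(k+1)\ln(1+20B)\leq1/\tau$.
\end{proof}

\begin{theorem}\label{thfixed}
There is a deterministic method, given only $R$ and $\eps$, which stops with an $\eps$-solution after
$$
O\big((k+1)\ell^2+R\sqrt{L/\eps}\big)
$$
oracle calls, simultaneously for all pairs $(k,L)$ such that $f\in\cA(k,L)$.
\end{theorem}
\begin{proof}
Start with $\bar x=0$ and $\Delta=R\|f'(0)\|\leq MR$. While $\Delta>\eps$, run trials with $\tau=1,\frac12,\frac14,\dots$ until one succeeds, and then halve $\Delta$. By Lemma \ref{lemtrial}, each value of $\Delta$ costs $O((k+1)\ell+R\sqrt{L/\Delta})$ calls. There are $O(\ell)$ values, and the terms $R\sqrt{L/\Delta}$ form a geometric series.
\end{proof}

\begin{corollary}
Let $f$ be twice differentiable, with $\nabla^2f(x)\preceq H$ for all $x$ and one unknown matrix $H\succ0$. Then the method makes $O\big(\min_{k<d}\{(k+1)\ell^2+R\sqrt{\lambda_{k+1}(H)/\eps}\}\big)$ calls.
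\end{corollary}
\begin{proof}
Take for $U$ the orthogonal complement of $k$ leading eigenvectors of $H$.
\end{proof}

So the conjugate gradient bound holds, up to the factor $\ell^2$, for all convex functions whose Hessians have a common majorant.

\subsection{Moving Stiff Directions: The Shape of Approximate Subdifferentials}\label{shape}
Recall that $\partial_\delta f(x)=\{p:f(z)\geq f(x)+\la p,z-x\ra-\delta\ \ \forall z\}$. Call $f$ \emph{$(j,D)$-flat} if, for every $x$ and every $\delta>0$, all of $\partial_\delta f(x)$ lies within distance $\sqrt{D\delta}$ of some affine subspace of dimension at most $j$. The subspace may depend on $x$ and $\delta$.

\begin{lemma}\label{lemB}
Every $f\in\cB(k,L)$ is $(k,2L)$-flat.
\end{lemma}
\begin{proof}
Let $p\in\partial_\delta f(x)$, so that $\inf_z\max_{y\in Y}[\Psi(z,y)-\la p,z-x\ra]\geq f(x)-\delta$. As $Y$ is compact, the minimax theorem provides $y\in Y$ with
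$$
\Psi(z,y)\geq\Psi(x,y)+\la p,z-x\ra-\delta\qquad\text{for all }z.
$$
Let $\Pi$ be the orthogonal projector onto $U$, and put $r=\Pi p-\nabla_U\Psi(x,y)$. Taking $z=x+r/L$ and applying (\ref{smooth}) to $\Psi(\cdot,y)$ gives $\|r\|^2\leq2L\delta$. The point $p-r$ lies in $\nabla_Uf_0(x)+\mathrm{span}\{\nabla_Uf_i(x)\}_{i=1}^m+U^\perp$, which has dimension at most $k$.
\end{proof}

In class $\cC$ nothing is assumed to relate the subspaces $U_x$ at different points. Convexity nevertheless ties them together. A convex combination of slopes is again a slope, of a slightly regularized $f$, at some single point. We show that a well chosen combination brings many stiff directions to that one point, unless the slopes were nearly confined to a small subspace.

\begin{proposition}\label{propC}
Every $f\in\cC(k,L)$ is $\big(3k+1,\,1600(k+1)L\big)$-flat.
\end{proposition}
\begin{proof}
We may assume $x=0$. Put $n=3k+2$. If $d<n$ there is nothing to prove, so let $d\geq n$. Fix $g_0\in\partial f(0)$ and set
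$$
F(z)=f(z)-f(0)-\la g_0,z\ra+\tfrac L{10}\|z\|^2,\qquad\phi(p)=\max_z\{\la p,z\ra-F(z)\}.
$$
The function $F$ satisfies (\ref{pointwise}) with the same subspaces and with $L'=6L/5$. Since $F(0)=0$ and $F(z)\geq L\|z\|^2/10$, the maximum is attained, and $\phi$ is convex, continuous and nonnegative, with $\phi(0)=0$. The set $K=\{\phi\leq\delta\}$ is convex and compact, has $0$ in its interior, and contains $\partial_\delta f(0)-g_0$.

\emph{i. Choice of the subspace.} Choose $p_1,\dots,p_n\in K$ spanning a parallelepiped of largest $n$-dimensional volume, and let $A=[p_1,\dots,p_n]$. Let $V_i$ be the span of the $p_l$ with $l\neq i$, and let $h_i=\dist(p_i,V_i)$. By maximality, all of $K$ is within distance $h_i$ of $V_i$. So it suffices to show that $h=\min_ih_i$ satisfies $h^2\leq1600(k+1)L\delta$. Note that
\begin{equation}\label{height}
\|A\zeta\|\geq h\|\zeta\|_\infty\qquad(\zeta\in\bR^n).
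\end{equation}

\emph{ii. Choice of the point.} On the open simplex $\{\alpha_0,\dots,\alpha_n>0,\ \sum_i\alpha_i=1\}$ consider
$$
\Theta(\alpha)=\phi\Big(\sum_{i=1}^n\alpha_ip_i\Big)+\frac\delta{k+1}\sum_{i=0}^n\ln\big((n+1)\alpha_i\big).
$$
The first term lies in $[0,\delta]$, and the second tends to $-\infty$ at the boundary. So $\Theta$ attains its maximum at some $\bar\alpha$. Comparison with the barycenter gives $\Theta(\bar\alpha)\geq0$. With $t_i=(n+1)\bar\alpha_i$ this yields
$$
\sum_{i=0}^n(t_i-1-\ln t_i)\leq k+1 .
$$
Every summand is nonnegative, and it exceeds $1$ if $t_i<1/7$. Call such indices \emph{small}. There are at most $k$ of them, and all other indices have $\bar\alpha_i\geq1/(21(k+1))$. Put $\bar p=\sum_{i\geq1}\bar\alpha_ip_i$, and let $\bar z$ attain the maximum in $\phi(\bar p)$.

\emph{iii. Comparison of curvatures.} Let $Z$ consist of the $\zeta\in\bR^n$ which vanish at the small indices and satisfy $\sum_i\zeta_i=0$ and $A\zeta\in U_{\bar z}$. Then $\dim Z\geq n-2k-1=k+1$. Fix $\zeta\in Z$, put $u=A\zeta$, and let
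$$
Q(s)=\phi(\bar p+su)+\phi(\bar p-su)-2\phi(\bar p).
$$
Comparing $\Theta$ at $\bar\alpha$ and at $\bar\alpha\pm s(0,\zeta)$ gives
$$
Q(s)\leq-\frac\delta{k+1}\sum_{i=1}^n\ln\Big(1-\frac{s^2\zeta_i^2}{\bar\alpha_i^2}\Big)\leq441(k+1)\delta\|\zeta\|^2s^2+o(s^2).
$$
On the other hand, use the points $\bar z\pm su/L'$ in the definition of $\phi(\bar p\pm su)$. Since $u\in U_{\bar z}$,
$$
Q(s)\geq\frac{2s^2\|u\|^2}{L'}-\Big[F\Big(\bar z+\frac{su}{L'}\Big)+F\Big(\bar z-\frac{su}{L'}\Big)-2F(\bar z)\Big]\geq\frac{s^2\|u\|^2}{L'}-o(s^2).
$$
Therefore $\|A\zeta\|^2\leq441(k+1)L'\delta\|\zeta\|^2$ for all $\zeta\in Z$.

The orthogonal projector onto $Z$ has trace at least $k+1$, so one of its diagonal entries is at least $(k+1)/n\geq1/3$. The corresponding column $\zeta\in Z$ is nonzero and has $\|\zeta\|_\infty^2\geq\|\zeta\|^2/3$. With (\ref{height}) we obtain $h^2\leq1323(k+1)L'\delta\leq1600(k+1)L\delta$.
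\end{proof}

\subsection{Moving Stiff Directions: Construction and Main Result}\label{main}
Let $f$ be $(j,D)$-flat, with $j\geq1$ and $D$ known. Put
$$
\lambda=\max\{D/j,\ \eps/R^2\},\qquad\delta_*=\frac{\eps^2}{128\lambda R^2},\qquad F_c(x)=f(x)+\frac\lambda2\|x-c\|^2 .
$$
We minimize $F_c$ with the localizer and stop by accuracy certificates. Recall from \cite{NOR,Cox} that a certificate for a protocol $\{(w_t,g_t)\}_{t\leq T}$ is a probability vector $\xi$, and that its residual on a ball $\mathbf B$ is $\max_{y\in\mathbf B}\sum_t\xi_t\la g_t,w_t-y\ra$. By the minimax theorem, the smallest residual is
$$
\eps_{\rm cert}=\max_{y\in\mathbf B}\,\min_{t\leq T}\,\la g_t,w_t-y\ra .
$$

\begin{proposition}\label{propprox}
For any $c$ with $\|c\|\leq R$, a point $\tilde x(c)$ with $F_c(\tilde x(c))\leq\min F_c+\delta_*$ can be found with $O(j\ell^2)$ oracle calls.
\end{proposition}
\begin{proof}
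Let $\hat x$ minimize $F_c$, and put $\hat p=\lambda(c-\hat x)\in\partial f(\hat x)$. The proximal mapping is nonexpansive and fixes $x_*$, so $\|\hat x\|\leq3R$.

We maintain $x$ and $\Delta$ with $F_c(x)-F_c(\hat x)\leq\Delta$. Initially $x=c$ and $\Delta=\min\{2R\|f'(c)\|,\ \|f'(c)\|^2/(2\lambda)\}$. So $\Delta\leq2MR$ and $\Delta/\delta_*\leq64(MR/\eps)^2$. It is enough to show that, as long as $\Delta>\delta_*$, we can halve $\Delta$ with $O(j\ell)$ calls.

By strong convexity, $\hat x$ lies in the ball $\mathbf B$ of radius $\sqrt{2\Delta/\lambda}$ about $x$. Run the localizer with center $x$ and $\sigma^2=\Delta/(720j\lambda)$, using the cuts $g_t=f'(w_t)+\lambda(w_t-c)$. Stop as soon as $\eps_{\rm cert}\leq\Delta/2$. Since $F_c(w_t)-F_c(\hat x)\leq\la g_t,w_t-\hat x\ra$, the best $w_t$ can then replace $x$.

Suppose that the run has not stopped after $T$ cuts. Then some $y\in\mathbf B$ has $\la g_t,w_t-y\ra>\Delta/2$ for all $t$. Write $p_t=f'(w_t)$ and
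$$
e_t=\la g_t,w_t-\hat x\ra=\la p_t-\hat p,w_t-\hat x\ra+\lambda\|w_t-\hat x\|^2 .
$$
Both terms on the right are nonnegative. For $x^\circ=(y+\hat x)/2\in\mathbf B$ we have $m_t:=\la g_t,w_t-x^\circ\ra\geq\Delta/4+e_t/2$. So $\theta_t=\Delta/(4m_t)$ satisfies $\theta_t\leq1$ and $\theta_te_t\leq\Delta/2$.

The subgradient inequalities at $w_t$ and $\hat x$ show that $p_t\in\partial_{e_t}f(\hat x)$. Hence $\tilde p_t=\hat p+\theta_t(p_t-\hat p)$ belongs to $\partial_{\Delta/2}f(\hat x)$, and
$$
\frac\Delta4\,\frac{g_t}{m_t}=(\tilde p_t-\hat p)+\theta_t\lambda(w_t-\hat x),\qquad\|\theta_t\lambda(w_t-\hat x)\|^2\leq\lambda\theta_te_t\leq\frac{\lambda\Delta}2 .
$$
Let $V$ be the direction space of the affine subspace which flatness provides for $\partial_{\Delta/2}f(\hat x)$. Then $\dist(\tilde p_t-\hat p,V)\leq2\sqrt{D\Delta/2}$. Put $b_t=\sigma g_t/m_t$. As $D\leq j\lambda$,
$$
\dist(b_t,V)^2\leq\frac{16\sigma^2}{\Delta^2}\cdot\frac{9j\lambda\Delta}2=\frac1{10}.
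$$
Testing the definition of $\partial_{\Delta/2}f(\hat x)$ at distance $R$ from $\hat x$ gives $\|\tilde p_t\|\leq M+\Delta/(2R)\leq2M$. Also $\|\hat p\|\leq M$. Therefore
$$
\|b_t\|^2\leq\frac{18M^2+\lambda\Delta}{45\lambda\Delta}\leq B:=1+128(MR/\eps)^2 .
$$
Lemmas \ref{lemloc} and \ref{lemdet} now give
$$
\frac T5\leq1440j+j\ln(1+20B)+\frac T{20}+\frac T{10},
$$
so $T=O(j\ell)$.
\end{proof}

The remaining step is the accelerated proximal point method \cite{Gu}. We use a projected form in which gradient errors do not accumulate, as in \cite{dA}.

\begin{theorem}\label{thmain}
There is a deterministic method which, given $j\geq1$, $D$, $R$ and $\eps$, finds an $\eps$-solution for every $(j,D)$-flat $f$ with $O\big((j+R\sqrt{jD/\eps})\,\ell^2\big)$ oracle calls. In particular, when $k$ and $L$ are given, an $\eps$-solution is found with
\begin{align*}
&O\Big(\big(k+1+\sqrt{(k+1)\kappa}\,\big)\,\ell^2\Big)&&\text{calls if }f\in\cB(k,L),\\
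&O\Big((k+1)\big(1+\sqrt\kappa\,\big)\,\ell^2\Big)&&\text{calls if }f\in\cC(k,L).
\end{align*}
\end{theorem}
\begin{proof}
The Moreau envelope $f_\lambda(c)=\min F_c$ is convex, has a $\lambda$-Lipschitz gradient, and satisfies $f_\lambda(x_*)=\Opt$. By strong convexity of $F_c$, the vector $G(c)=\lambda(c-\tilde x(c))$ differs from $\nabla f_\lambda(c)$ by at most $\sqrt{2\lambda\delta_*}=\eps/(8R)$.

Let $y_0=z_0=0$ and $N=\lceil2R\sqrt{\lambda/\eps}\,\rceil$. For $t=1,\dots,N$ put $\tau_t=2/(t+1)$ and
$$
c_t=(1-\tau_t)y_{t-1}+\tau_tz_{t-1},\quad z_t=\mathrm{Proj}\Big(z_{t-1}-\frac t{2\lambda}G(c_t)\Big),\quad y_t=(1-\tau_t)y_{t-1}+\tau_tz_t,
$$
where Proj is the projection onto $\{\|z\|\leq R\}$. All these points lie in that ball. With $r_t=f_\lambda(y_t)-\Opt$, smoothness and convexity give
$$
r_t\leq(1-\tau_t)r_{t-1}+\tau_t\la\nabla f_\lambda(c_t),z_t-x_*\ra+\frac{\lambda\tau_t^2}2\|z_t-z_{t-1}\|^2 .
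$$
The projection satisfies
$$
t\la G(c_t),z_t-x_*\ra\leq\lambda\big(\|z_{t-1}-x_*\|^2-\|z_t-x_*\|^2-\|z_t-z_{t-1}\|^2\big).
$$
Multiply the first inequality by $t(t+1)/2$ and use the second:
$$
\frac{t(t+1)}2r_t\leq\frac{(t-1)t}2r_{t-1}+\lambda\big(\|z_{t-1}-x_*\|^2-\|z_t-x_*\|^2\big)+\frac{t\eps}4 .
$$
Summation yields $r_N\leq2\lambda R^2/N^2+\eps/4\leq3\eps/4$. The output $\tilde x(y_N)$ has $f(\tilde x(y_N))\leq f_\lambda(y_N)+\delta_*\leq\Opt+\eps$.

We have used Proposition \ref{propprox} exactly $N+1=O(1+R\sqrt{D/(j\eps)})$ times, which gives the first claim. The others follow from Lemma \ref{lemB}, with $j=k+1$, and from Proposition \ref{propC}.
\end{proof}

\subsection{Lower Bounds}\label{lower}
The class $\cA(k,L)$ contains the convex functions which depend on $k$ coordinates only, and the $L$-smooth convex functions. So for deterministic methods the classical bounds \cite{NY} give a lower bound of order $k+\sqrt\kappa$, once $d$ is large and $MR/\eps$ is at least a constant times $\sqrt k+\kappa$. This bound is inherited by $\cB$ and $\cC$. We now show that the larger terms in Theorem \ref{thmain} are also necessary.

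\begin{theorem}\label{thlower}
In each case below, for all sufficiently large $d$, every randomized method making fewer than $N_0$ oracle calls fails with probability greater than $1/2$ to return an $\eps$-solution, for some $f$ in the stated class and some first order oracle for $f$.
\begin{itemize}
\item[(i)] Class $\cB(k,L)$, with $k\geq1$, $\kappa\geq400k$ and $N_0=\sqrt{k\kappa}/40$.
\item[(ii)] Class $\cC(k,L)$, with $k\geq4$, $\kappa\geq100$ and $N_0=q\sqrt\kappa/20$. Here $q$ is the largest integer with $2+q\log_2(4q^2)\leq k$, so that $q=\Theta(k/\ln k)$.
\end{itemize}
The function $f$ has a minimizer of norm at most $R$, and $\ell=O(\ln(k\kappa))$. In case (ii) it is continuously differentiable.
\end{theorem}

The framework is standard: a smoothed maximum of linear forms \cite{NY,GN}, placed in a random orthonormal frame \cite{WS}. The new element is the smoothing in case (ii). It leaves a linear form unsmoothed only when its weight is large relative to the total weight of all later forms, and few forms can have this property at once.

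\begin{proof}
\emph{i. Construction.} We use $b$ chains of length $T$, where
$$
b=k,\ \ T=\big\lfloor\sqrt{\kappa/k}/20\big\rfloor\ \text{ in case (i)},\qquad b=1,\ \ T=q\big\lfloor\sqrt\kappa/10\big\rfloor\ \text{ in case (ii)}.
$$
In both cases $bT\geq N_0$. Put $\gamma=\eps/(6T)$ and $G=4\eps\sqrt{bT}/R$.

For $\pi$ in the standard simplex of $\bR^T$, let $S_i=\sum_{l>i}\pi_l$ and $\omega_0(\pi)=\sum_i(i\pi_i+\pi_i^2/8)$. Let $H_a$ be the Huber function, equal to $t^2/2$ on $[0,a]$ and to $at-a^2/2$ for $t>a$. In case (i) put $\omega=\omega_0$. In case (ii) put $\theta=1/(4q^2)$ and
$$
\omega(\pi)=\omega_0(\pi)+\sum_{i=1}^T\Big[\max\big\{q^2H_{1/q}(\pi_i)+S_i,\ q\pi_i\big\}+q^2H_\theta(\pi_i)\Big].
$$
The function $\omega$ is nonnegative and $\frac14$-strongly convex. Given orthonormal vectors $v_{r,i}\in\bR^d$, $r\leq b$, $i\leq T$, define
$$
\varphi_r(x)=\max_\pi\Big\{G\sum_i\pi_i\la v_{r,i},x\ra-\gamma\omega(\pi)\Big\},\qquad\varphi_0(x)=\frac L2\big(\|x\|^2-R^2\big).
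$$
The maximizing $\pi$ is unique and continuous in $x$, and $\nabla\varphi_r(x)=G\sum_i\pi_iv_{r,i}$.

Let $\mu(a,a')=\max_{0\leq p\leq1}\{pa+(1-p)a'+\eps p(1-p)\}$. This function is convex, continuously differentiable and nondecreasing, and $\mu(a+t,a'+t)=\mu(a,a')+t$. It exceeds $\max\{a,a'\}$ by an amount in $[0,\eps/4]$, which is zero when $|a-a'|\geq\eps$. Set
$$
f=\mu\Big(\max_{1\leq r\leq b}\varphi_r,\ \varphi_0\Big).
$$
The oracle returns the value and gradient of $\mu(\varphi_r,\varphi_0)$ for the smallest maximizing $r$.

At $x^\circ=-\frac R{2\sqrt{bT}}\sum_{r,i}v_{r,i}$, all of $\varphi_0,\dots,\varphi_b$ are at most $-2\eps$. So $\Opt\leq-7\eps/4$. As $f\geq\varphi_0$, the minimum is attained in the ball of radius $R$. We can take $M=\max\{G,4LR\}$, which gives the stated bound on $\ell$.

\emph{ii. Membership in the classes.} In case (i), each $\varphi_r$ with $r\geq1$ has a gradient with Lipschitz constant $4G^2/\gamma=384\eps kT^2/R^2\leq L$. So $f\in\cB(k,L)$, with $U=\bR^d$, $f_0=\varphi_0$, $f_r=\varphi_r-\varphi_0$, $Y=\{y\geq0:\sum_ry_r\leq1\}$ and $\psi(y)=-\eps p(1-p)$, where $p=\sum_ry_r$.

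In case (ii), fix $x$, let $\bar\pi$ be the maximizer in $\varphi_1(x)$, with tail sums $\bar S_i$, and put
$$
J=\{i:\ \bar\pi_i\geq\theta\ \text{ and }\ q\bar\pi_i\geq\bar S_i\}.
$$
The tail $\bar\pi_i+\bar S_i$ is at least $\theta$ at the last index of $J$. It grows by a factor of at least $1+1/q\geq2^{1/q}$ from each index of $J$ to the preceding one, and it never exceeds $1$. Hence $|J|\leq1+q\log_2(4q^2)\leq k-1$.

If $i\notin J$, then either $\bar\pi_i<\theta$, or $q\bar\pi_i<\bar S_i\leq1$. In the first case $q^2H_\theta(\pi_i)=q^2\pi_i^2/2$ near $\bar\pi$. In the second, the $i$-th maximum in $\omega$ equals $q^2\pi_i^2/2+S_i$ near $\bar\pi$. Thus $\omega(\pi)-\frac{q^2}2\sum_{i\notin J}\pi_i^2$ is convex near $\bar\pi$. By optimality of $\bar\pi$, the expression maximized in $\varphi_1(x)$ is at most
$$
\varphi_1(x)-\frac{\gamma q^2}2\sum_{i\notin J}(\pi_i-\bar\pi_i)^2
$$
for all $\pi$ near $\bar\pi$.

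Let $U_x$ be the orthogonal complement of $\nabla\varphi_1(x)-\nabla\varphi_0(x)$ and the $v_{1,i}$, $i\in J$. Its codimension is at most $k$. For $u\in U_x$ and small $s$, the maximizer at $x+su$ is near $\bar\pi$. Maximizing the resulting quadratic in the $\pi_i$, $i\notin J$, we get
$$
\varphi_1(x+su)\leq\varphi_1(x)+s\la\nabla\varphi_1(x),u\ra+\frac{G^2}{2\gamma q^2}s^2\|u\|^2,\qquad\frac{G^2}{\gamma q^2}=\frac{96\eps T^2}{q^2R^2}\leq L .
$$
The function $\varphi_0$ has the same linear term along $u$, and curvature $L$. By the properties of $\mu$,
$$
f(x+su)\leq f(x)+s\la\nabla\varphi_1(x),u\ra+\tfrac L2s^2\|u\|^2
$$
for small $s$ of either sign. So $f\in\cC(k,L)$.

\emph{iii. One call reveals one vector.} We claim that if $G|\la v_{r,i},x\ra|\leq\gamma/8$ for all $i\geq n$, then the maximizer in $\varphi_r(x)$ is supported on $\{1,\dots,n\}$.

Suppose that $S_n>0$, and move this mass to coordinate $n$. In units of $\gamma S_n$, the term $\sum_ii\pi_i$ gains at least $1$. The linear forms, the squares, and the terms $q^2H_\theta$ each lose at most $1/4$. The maxima in $\omega$ with $i<n$ do not change. Those with $i\geq n$ sum to at least $q(\pi_n+S_n)$ before the move, and to exactly this amount after it, because $q^2H_{1/q}(t)\leq qt$. The objective has strictly increased, which proves the claim.

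In this situation $\varphi_r$ has the same value and gradient at $x$ as the function $\varphi_r^n$ obtained by restricting $\pi$ to the first $n$ coordinates. The latter depends on $v_{r,1},\dots,v_{r,n}$ only. For $n>T$ we put $\varphi_r^n=\varphi_r$.

\emph{iv. A random frame.} Choose the $v_{r,i}$ uniformly at random, and fix the random bits of the method. We may assume that it makes exactly $N=bT-1$ calls, at $x_1,\dots,x_N$, and returns $x_{N+1}$. Choose $R'$ so that $\varphi_0(x)\geq G\|x\|+\eps$ for $\|x\|>R'$. In that region $f$ and all the functions $\mu(\varphi_r^n,\varphi_0)$ equal $\varphi_0$.

For each word $(r_1,\dots,r_N)\in\{1,\dots,b\}^N$, define an \emph{ideal run}. In it, call $t$ is answered with the value and gradient of $\mu(\varphi_{r_t}^n,\varphi_0)$, where $n$ counts the occurrences of $r_t$ among $r_1,\dots,r_t$. Call $v_{r,i}$ \emph{hidden at time $t$} if $r$ occurs fewer than $i$ times among $r_1,\dots,r_{t-1}$. In the ideal run, $x_t$ is a function of the vectors which are not hidden at time $t$. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-bT$. By Chebyshev's inequality, for a hidden $v_{r,i}$,
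$$
\mathrm{Prob}\Big\{\|x_t\|\leq R'\ \text{ and }\ G|\la v_{r,i},x_t\ra|>\frac\gamma8\Big\}\leq\frac{64G^2R'^2}{\gamma^2(d-bT)} .
$$
The number of words, times $t\leq N+1$ and vectors does not depend on $d$. So for large $d$, with probability at least $2/3$, none of these events occurs.

Assume that none occurs. By part iii and induction on $t$, the true run coincides with the ideal run for the word of indices selected by the true oracle. Since $N<bT$, some $v_{r,T}$ is hidden at time $N+1$. If $\|x_{N+1}\|>R'$, then $f(x_{N+1})>0$. Otherwise take for $\pi$ the last vertex $e_T$ of the simplex. We have $\omega(e_T)=T+\frac18$ in case (i), and $\omega(e_T)\leq2T+q-\frac58$ with $q\leq T$ in case (ii). Hence
$$
f(x_{N+1})\geq\varphi_r(x_{N+1})\geq-\gamma/8-\gamma\omega(e_T)>-3\gamma T=-\eps/2 .
$$
As $\Opt\leq-7\eps/4$, the output is not an $\eps$-solution. Averaging over the random bits of the method, we find a frame on which it fails with probability at least $2/3$.
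\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AL} O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. 48 (1986).
\bibitem{BLS} S. Bubeck, Y. T. Lee, M. Singh, A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187 (2015).
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi, C. Gentile, A second-order perceptron algorithm. SIAM J. Comput. 34 (2005).
\bibitem{Cox} B. A. Cox, Decomposition of large scale linear programming problems containing both linking variables and constraints via accuracy certificates. arXiv:2003.01562 (2020).
\bibitem{CDP} K. Crammer, M. Dredze, F. Pereira, Exact convex confidence-weighted learning. NIPS (2008).
\bibitem{dA} A. d'Aspremont, Smooth optimization with approximate gradient. SIAM J. Optim. 19 (2008).
\bibitem{DJ} D. Davis, L. Jiang, A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. Found. Comput. Math. (2024).
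\bibitem{FG} I. Fomin, A. V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026).
\bibitem{GAG} E. Gladin, M. Alkousa, A. Gasnikov, On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584 (2021).
\bibitem{GSG} E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, M. Alkousa, Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434 (2021).
\bibitem{Gu} O. G\"uler, New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992).
\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015).
\bibitem{HL} X. Y. Han, A. S. Lewis, Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization. SIAM J. Optim. 33 (2023).
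\bibitem{Kh} L. G. Khachiyan, An inequality for the volume of inscribed ellipsoids. Discrete Comput. Geom. 5 (1990).
\bibitem{LOS} C. Lemar\'echal, F. Oustry, C. Sagastiz\'abal, The $\mathcal U$-Lagrangian of a convex function. Trans. Amer. Math. Soc. 352 (2000).
\bibitem{Lewis} A. S. Lewis, Active sets, nonsmoothness, and sensitivity. SIAM J. Optim. 13 (2002).
\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023).
\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026).
\bibitem{NOR} A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010).
\bibitem{NY} A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley (1983).
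\bibitem{All} Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026).
\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, The method of inscribed ellipsoids. Soviet Math. Dokl. 37 (1988).
\bibitem{VanRoy} T. J. Van Roy, Cross decomposition for mixed integer programming. Math. Program. 25 (1983).
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives. NIPS (2016).
\bibitem{ZS} Z. Zhang, S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint (2025).
\end{thebibliography}

\end{document}
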